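\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\1}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cyc}{\sum_{\mathrm{cyc}}}
\DeclareMathOperator{\Ree}{Re}
\DeclareMathOperator{\Imm}{Im}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{Real Bispectra and Reversibility in Branching Cluster Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the imaginary bispectrum of a stationary branching cluster process on the line vanishes identically, for every subcritical offspring law with a finite third moment and every displacement law without atoms. We also determine which of these processes are reversible. For linear Hawkes processes, including those with random fertility, the two answers coincide, so the imaginary bispectrum detects every irreversible law. For general offspring laws there are exactly two families of irreversible processes that it misses. The displacement law needs no moment, tail, monotonicity or support condition.
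\end{abstract}

\section{Introduction}

A branching mechanism has a direction, from parent to child. A record of event positions omits the genealogy, and the direction may or may not survive this omission. Two questions follow. Does the law of the record differ from that of its mirror image? If so, is the difference already visible in triples of events? Pairs cannot show it, since the covariance of a stationary process on the line is always symmetric.

Kresin, Tang, Baeumer and Wang \cite{KTBW} use the imaginary part of the bispectrum $B$ as a certificate of orientation. They compute $B$ for Poisson offspring and note that $\Imm B\not\equiv0$ excludes reversibility. They prove $\Imm B\not\equiv0$ for two classes of one-sided displacement densities: those whose tail is regularly varying with index in $[-2,0)$, and those which are nonincreasing, nonuniform and of finite variance. For the one-sided uniform density they find $\Imm B\equiv0$ and leave reversibility undecided. Their certificate is a sufficient condition only.

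We find the exact scope of this certificate, in a larger model. Each point has a random number $K$ of children, with an arbitrary law of mean less than one, and the children are displaced independently according to a law $h$ without atoms. Poisson $K$ gives the linear Hawkes process and its two-sided version. Mixed Poisson $K$ gives Hawkes processes with unobserved random fertility, such as the event times of the temporal ETAS model \cite{Ogata}.

There are four results. First, $\Imm B$ has a closed form in which the offspring law enters through three factorial moments (Theorem~\ref{thm:formula}). Second, and this is the main result, we solve the equation $\Imm B\equiv0$ (Theorem~\ref{thm:main}). Besides symmetric displacements and clusters that never branch, there are two families of solutions. One has a one-sided uniform kernel. The other has two-sided asymmetric kernels and occurs, for example, with binomial offspring. Third, a process with asymmetric displacements and $\PP(K\ge2)>0$ is reversible exactly when its kernel is one-sided uniform and $K$ is zero-modified Poisson (Theorem~\ref{thm:rev}). Fourth, comparing the two lists shows that for Hawkes processes, with or without random fertility,
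\[
\Imm B\equiv0\quad\Longleftrightarrow\quad\text{the process is reversible}
\]
(Corollary~\ref{cor:hawkes}). Under a sixth-moment condition on the fertility, a single third-order statistic then decides reversibility consistently, whatever the kernel.

\subsection{Relation to the literature}

The closest work is \cite{KTBW}. Theorem~\ref{thm:formula} extends its formula by the same first-generation recursion, and Section~\ref{sec:contrast} builds on its odd contrasts. The cluster representation of Hawkes processes is due to Hawkes and Oakes \cite{HO}. Spectra under random fertility are computed in \cite{BMR}, and higher Hawkes cumulants in \cite{JHR,Privault}. Cordi, Challet and Muni Toke \cite{CCM} compare forward and reversed Hawkes data numerically. In a related spirit to ours, Petrillo \cite{Petrillo} shows that, among nonzero continuous kernels, only the exponential makes a Hawkes process a Cox process.

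For time series, the reversibility of linear models goes back to Weiss \cite{Weiss}, and the imaginary bispectrum underlies the test of Hinich and Rothman \cite{HR}. Igl\'oi and Terdik \cite{IT} prove that a linear series with almost everywhere positive spectrum and a real, nonzero bispectrum is reversible. There the bispectrum is a product of three transfer functions, so that reality is an additivity condition on a phase. A branching bispectrum is not such a product, and we obtain the phase from a limit at high frequencies.

One reversible case is essentially known. A Hawkes process with a uniform kernel is the arrival process of an infinite-server queue with constant service times and a state-dependent arrival rate. Its reversibility belongs to the theory of symmetric queues \cite{Kelly}, and follows from Stewart and Sahani \cite[Proposition~2]{SS}. We give a different proof, which also covers zero-modified Poisson offspring. The necessity part of Theorem~\ref{thm:rev} uses the classical exponential tilting of Galton--Watson trees \cite{Kennedy}.

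\section{Frequency-domain third cumulants for general offspring laws}

This section fixes the model and reduces the vanishing of $\Imm B$ to a functional equation for the Fourier transform of the displacement law.

\subsection{Model and conventions}

Let $K$ be a nonnegative integer random variable with mean $m\in(0,1)$, and let $h$ be a probability measure on $\R$. The cluster $\cC$ consists of a root at $0$ and all its descendants. Each point has an independent copy of $K$ as its number of children, and the displacements from parent to child are independent with law $h$. Attaching independent clusters to the points of a Poisson process of rate $\nu>0$ gives a stationary process $N$ of intensity $\lambda=\nu/(1-m)$. We call $N$ \emph{reversible} if its law is invariant under $x\mapsto-x$.

The law $h$ is \emph{diffuse} if it has no atoms, \emph{symmetric} if it is invariant under $x\mapsto-x$, and \emph{one-sided uniform} if it is uniform on $(0,v)$ or on $(-v,0)$ for some $v>0$. Put
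\[
\widehat h(\omega)=\int e^{-\ii\omega x}h(dx),\qquad \Phi=m\widehat h,\qquad W(\omega)=\sum_{x\in\cC}e^{-\ii\omega x}.
\]

If $\E K^n<\infty$, then the cluster size $|\cC|$ has a finite $n$th moment. Indeed, by induction on $n$, the number $Z_j$ of points in the first $j$ generations satisfies $\E Z_{j+1}^n\le m\E Z_j^n+\text{const}$. The reduced complete cumulant measure of order $n$ is then the finite measure
\begin{equation}\label{eq:cumulant}
\gamma_n^{\mathrm{red}}=\nu\,\E\sum_{x_0,\dots,x_{n-1}\in\cC}\delta_{(x_1-x_0,\dots,x_{n-1}-x_0)};
\end{equation}
see \cite[Section~2]{KTBW}. By the \emph{bispectrum} we mean the transform of $\gamma_3^{\mathrm{red}}$,
\[
B(\omega_1,\omega_2)=\nu\,\E\{W(\omega_1)W(\omega_2)W(\omega_3)\},\qquad \omega_3=-\omega_1-\omega_2 .
\]
The transform of the factorial cumulant differs from $B$ by a real function \cite[Section~2.1]{KTBW}, so all statements about $\Imm B$ apply to it as well. The function $B$ is real exactly when $\gamma_3^{\mathrm{red}}$ is invariant under $\tau\mapsto-\tau$. In particular, it is real when $N$ is reversible.

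\subsection{A formula for the imaginary part}

Assume $\E K^3<\infty$ and write
\[
m_2=\E K(K-1),\qquad m_3=\E K(K-1)(K-2),\qquad \beta_j=m_j/m^j .
\]
When $m_2>0$, define
\[
p=\frac{\beta_3}{\beta_2}-3,\qquad q=\beta_2-\frac{\beta_3}{\beta_2},\qquad r=\frac{\beta_3}{\beta_2}-2\beta_2+1 .
\]
Then
\begin{equation}\label{eq:pqr}
p\ge-3,\qquad p+2q+r=-2 .
\end{equation}
The sign of $q$ is that of $m_2^2-mm_3$, and $r=0$ implies $q=1-\beta_2<1$. Poisson laws have $q=r=0$. A binomial law with $n\ge2$ trials has $r=0$ and $q=1/n$. Negative binomial laws have $r=0$ and $q<0$.

Let $e_1,e_2,e_3$ be the elementary symmetric polynomials in $z_1,z_2,z_3\in\mathbb C$, and set
\begin{equation}\label{eq:P}
P(z_1,z_2,z_3)=\Imm\bigl\{e_2+e_3\,(p+q\,\overline{e_1}+r\,\overline{e_2})\bigr\}.
\end{equation}
The symbol $\cyc$ denotes a sum over the three cyclic permutations of the indices $1,2,3$.

\begin{thm}[Bispectrum for a general offspring law]\label{thm:formula}
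Let $\E K^3<\infty$, let $h$ be arbitrary, and put $\Phi_j=\Phi(\omega_j)$ and $u_j=\Phi_j/(1-\Phi_j)$. Then
\begin{equation}\label{eq:B}
\frac B\lambda=1+\cyc u_1+\beta_2\cyc u_1u_2+\beta_3u_1u_2u_3
+\cyc\overline{u_3}\,(1+u_1+u_2+\beta_2u_1u_2)(1+\beta_2u_3).
\end{equation}
If $m_2=0$, then $B$ is real. If $m_2>0$, then
\begin{equation}\label{eq:ImB}
\Imm B(\omega_1,\omega_2)=\frac{\lambda\beta_2\,P(\Phi_1,\Phi_2,\Phi_3)}{|1-\Phi_1|^2|1-\Phi_2|^2|1-\Phi_3|^2}.
\end{equation}
\end{thm}

For Poisson offspring $P=\Imm(e_2-2e_3)$, which is the formula of \cite[Section~2.2]{KTBW}. All proofs not given in the text are in the appendix.

\section{Classification of real bispectra}

For $v>0$, let $\psi_v(\omega)=(1-e^{-\ii v\omega})/(\ii v\omega)$ be the transform of the uniform law on $(0,v)$.

\begin{thm}[Vanishing of the imaginary bispectrum]\label{thm:main}
Let $h$ be diffuse and $\E K^3<\infty$. Then $\Imm B\equiv0$ if and only if one of the following holds:
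\begin{enumerate}
\item[(a)] $h$ is symmetric;
\item[(b)] $\PP(K\ge2)=0$;
\item[(c)] $m_2>0$, $q=0$, and $h$ is one-sided uniform;
\item[(d)] $m_2>0$, $r=0$, $q>0$, and for some $v>0$ and some real $w\ne\frac12$,
\begin{equation}\label{eq:exotic}
\Bigl\{\frac1m+qm-4(1+q)w(1-w)(1-\Ree\psi_v)\Bigr\}\Phi
=\bigl\{w\psi_v+(1-w)\overline{\psi_v}\bigr\}\bigl(1+q|\Phi|^2\bigr).
\end{equation}
\end{enumerate}
In case (d), $h$ is asymmetric and gives positive mass to both half-lines.
\end{thm}

Thus, if $K$ can exceed one and $q,r\neq0$, every asymmetry of $h$ shows in the bispectrum. For one-sided kernels the answer is simple for all offspring laws, and it removes the tail and shape hypotheses from the non-vanishing statement of \cite[Section~4.2]{KTBW}.

\begin{cor}[One-sided kernels]\label{cor:onesided}
Let $h$ be a diffuse law on $(0,\infty)$, and let $\E K^3<\infty$ and $\PP(K\ge2)>0$. Then $\Imm B\equiv0$ if and only if $h$ is uniform on some $(0,v)$ and $mm_3=m_2^2$.
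\end{cor}

Case (d) occurs for every offspring law that satisfies its moment conditions, and in particular for every subcritical binomial law with at least two trials.

\begin{prop}[A two-sided kernel with real bispectrum]\label{prop:catalan}
Suppose $m_2>0$, $r=0$ and $q>0$. Let $U_0,U_1,U_1',U_2,U_2',\dots$ be uniform on $(0,v)$, let
\[
\PP(J=j)=\frac1{j+1}\binom{2j}{j}\frac{(qm^2)^j}{(1+qm^2)^{2j+1}},\qquad j\ge0,
\]
and take all these variables independent. Then the law $h$ of $U_0+\sum_{i=1}^J(U_i-U_i')$ satisfies \eqref{eq:exotic} with $w=1$.
\end{prop}

\begin{proof}
The Catalan series $c(x)=(1-\sqrt{1-4x})/(2x)$ satisfies $c=1+xc^2$. Put $\ell=1/m+qm$. Since $0<qm^2<1$, we have $q/\ell^2<1/4$ and $c(q/\ell^2)=1+qm^2$, so the displayed probabilities sum to one. Moreover $\Phi=\ell^{-1}\psi_v\,c(q|\psi_v|^2/\ell^2)$. Hence $\ell\Phi=\psi_v(1+q|\Phi|^2)$.
\end{proof}

\begin{rem}[Low frequencies do not suffice]
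For $b>1$, the asymmetric density $(1+\sin bx)(1-\cos x)/(\pi x^2)$ has a real transform on $[1-b,b-1]$. Its bispectrum is real on any prescribed bounded set once $b$ is large. Theorem~\ref{thm:main} therefore cannot follow from expansions at the origin. Our proof pairs one fixed frequency with two frequencies at which $\Phi$ is small. The equation $P=0$ becomes linear in this limit, and the linear equation determines the phase of $\Phi$.
\end{rem}

\section{Reversibility and observable contrasts}

We now compare third-order symmetry with symmetry of the whole law, and then pass to finite windows.

\subsection{Completeness of the third-order certificate}

Call $K$ \emph{zero-modified Poisson} if $\PP(K=j)=\kappa c^j/j!$ for all $j\ge1$, with constants $\kappa,c>0$. The next theorem needs no moment of $K$ beyond $m<1$.

\begin{thm}[Reversible branching cluster processes]\label{thm:rev}
Let $h$ be diffuse. Then $N$ is reversible if and only if one of the following holds:
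\begin{enumerate}
\item[(a)] $h$ is symmetric;
\item[(b)] $\PP(K\ge2)=0$;
\item[(c$'$)] $h$ is one-sided uniform and $K$ is zero-modified Poisson.
\end{enumerate}
\end{thm}

\begin{cor}[Hawkes processes with random fertility]\label{cor:hawkes}
Let $h$ be diffuse. Given a random fertility $\xi\ge0$, let $K$ be Poisson with mean $\xi$, where $0<\E\xi<1$ and $\E\xi^3<\infty$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Imm B\equiv0$;
\item[(ii)] $N$ is reversible;
\item[(iii)] $h$ is symmetric, or $h$ is one-sided uniform and $\xi\in\{0,c\}$ a.s. for some $c>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Here $m_j=\E\xi^j>0$. The Cauchy--Schwarz inequality gives $m_2^2\le mm_3$, that is $q\le0$, with equality only if $\xi$ has a single nonzero value. So (i) implies (iii) by Theorem~\ref{thm:main}. If $\xi\in\{0,c\}$, then $K$ is zero-modified Poisson, so (iii) implies (ii) by Theorem~\ref{thm:rev}. Finally, (ii) always implies (i).
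\end{proof}

\begin{rem}[What the certificate misses]
By Theorems~\ref{thm:main} and~\ref{thm:rev}, the irreversible processes with diffuse $h$ and real bispectrum are those of case (d), and those of case (c) in which $K$ is not zero-modified Poisson. For an example of the latter, let $K$ take the values $0,1,3$ with probabilities $0.6,0.3,0.1$. Then $m=m_2=m_3=0.6$ and $q=0$. With uniform delays on $(0,1)$, this one-sided process is irreversible although its first three cumulant measures are reflection invariant.
\end{rem}

\begin{rem}[Atoms must be excluded]\label{rem:atoms}
With Poisson offspring and $mh=\frac16\delta_0+\frac5{12}\delta_1$, the bispectrum is real and $N$ is irreversible. So Theorem~\ref{thm:main} and Corollary~\ref{cor:hawkes} fail without the assumption on $h$.
\end{rem}

\subsection{One contrast for all kernels}\label{sec:contrast}

The classification does not say where $\Imm B$ is nonzero, so we average odd contrasts over all frequencies. For $\omega,\tau\in\R^2$ let $g_\omega(\tau)=e^{-|\tau|^2}\sin(\omega\cdot\tau)$, and define
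\[
\mathcal O_{T,\omega}=\frac1T\sum_{x_0,x_1,x_2\in N\cap[0,T]}g_\omega(x_1-x_0,x_2-x_0),\qquad
\mathcal D_T=\int_{\R^2}\mathcal O_{T,\omega}^2\,e^{-|\omega|^2}\,d\omega .
\]

\begin{prop}[A consistent decision rule]\label{prop:test}
Let $\E K^6<\infty$. As $T\to\infty$, the probability $\PP(\mathcal D_T>T^{-1/2})$ tends to $0$ if $\Imm B\equiv0$, and to $1$ otherwise. For the processes of Corollary~\ref{cor:hawkes} with $\E\xi^6<\infty$, this rule therefore decides reversibility with error probability tending to zero.
\end{prop}

\section{Discussion}

For a Hawkes process with a diffuse kernel, no evidence of orientation lies hidden above third order. If the law has a direction, triples show it. Unobserved variation in fertility does not change this. Indeed, once the fertility takes two different positive values, even the uniform kernel becomes detectable. Outside the mixed Poisson class the certificate can fail, but only when the offspring moments satisfy $q=0$ or $r=0<q$, and only for special kernels.

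Some questions remain. Case (d) is described by an explicit equation, and we have not determined all values of $w$ for which its solution is the transform of a positive measure. Kernels with atoms and multitype processes are not classified. The results are also qualitative: for their two classes of kernels, \cite{KTBW} locate the signal at small diagonal frequencies and give its size, which we do not do in general. Likewise, Proposition~\ref{prop:test} gives pointwise consistency and no calibrated finite-sample level.

\appendix
\section{Proofs and technical remarks}

\subsection{Proof of Theorem~\ref{thm:formula}}

Write $W(\omega_j)=1+X_j$, where $X_j$ is the sum over the children of the root of the transforms of their displaced subtrees. Then $\E X_j=\Phi_j(1+\E X_j)$, so $\E X_j=u_j$. Put
\[
v_{12}=\Phi(\omega_1+\omega_2)\,\E\{W(\omega_1)W(\omega_2)\},\qquad M_3=\E\{W(\omega_1)W(\omega_2)W(\omega_3)\}.
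\]
Sorting terms according to which children coincide gives
\[
\E X_1X_2=\beta_2u_1u_2+v_{12},\qquad
\E X_1X_2X_3=\beta_3u_1u_2u_3+\beta_2\cyc v_{12}u_3+mM_3 .
\]
Since $\Phi(\omega_1+\omega_2)=\overline{\Phi_3}$, the first identity yields $v_{12}=\overline{u_3}(1+u_1+u_2+\beta_2u_1u_2)$. Expanding $M_3=\E\prod_j(1+X_j)$ and solving for $M_3$ gives \eqref{eq:B}.

Write $\simeq$ for equality of imaginary parts. The sums $\cyc(u_1+\overline{u_1})$ and $\cyc\overline{u_3}(u_1+u_2)$ are real, so
\[
B/\lambda\simeq\beta_3u_1u_2u_3+\beta_2\cyc\bigl\{u_1u_2+u_1u_2\overline{u_3}+|u_3|^2(u_1+u_2)+\beta_2|u_3|^2u_1u_2\bigr\}.
\]
The right side is zero if $m_2=0$. Otherwise put $n_j=|\Phi_j|^2$, $Y_j=\Phi_j-n_j$ and $d_j=|1-\Phi_j|^2$. Then $d_ju_j=Y_j$, $d_j|u_j|^2=n_j$ and $d_j=1-Y_j-\overline{Y_j}-n_j$. Therefore
\begin{align*}
d_1d_2d_3B/\lambda\simeq{}&\beta_2\cyc Y_1Y_2+(\beta_3-3\beta_2)Y_1Y_2Y_3+(\beta_2^2-3\beta_2)\cyc n_3Y_1Y_2\\
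&+\beta_2\cyc Y_1(n_2+n_3-2n_2n_3).
\end{align*}
Evaluate the $e_j$ at $(\Phi_1,\Phi_2,\Phi_3)$, so that $e_3\overline{e_1}=\cyc n_3\Phi_1\Phi_2$ and $e_3\overline{e_2}=\cyc n_1n_2\Phi_3$. Then
\begin{align*}
\cyc\{Y_1Y_2+Y_1(n_2+n_3-2n_2n_3)\}&\simeq e_2-2e_3\overline{e_2},\\
Y_1Y_2Y_3&\simeq e_3-e_3\overline{e_1}+e_3\overline{e_2},\\
\cyc n_3Y_1Y_2&\simeq e_3\overline{e_1}-2e_3\overline{e_2}.
\end{align*}
The coefficients of $e_2$, $e_3$, $e_3\overline{e_1}$ and $e_3\overline{e_2}$ are thus $\beta_2$, $\beta_3-3\beta_2$, $\beta_2^2-\beta_3$ and $\beta_3-2\beta_2^2+\beta_2$. This is \eqref{eq:ImB}. \qed

\subsection{The phase of a solution}\label{app:phase}

In this subsection $h$ is diffuse and asymmetric, $m_2>0$, and $\Imm B\equiv0$. Write $\Phi=a+\ii b$, with $a$ even and $b$ odd. By Theorem~\ref{thm:formula},
\begin{equation}\label{eq:FE}
P\bigl(\Phi(t),\Phi(x),\overline{\Phi(x+t)}\bigr)=0\qquad(t,x\in\R).
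\end{equation}

Wiener's theorem \cite[Chapter~VI]{Katznelson} states that $T^{-1}\int_0^T|\widehat h|^2\to0$ for diffuse $h$. Hence $\liminf_{x\to\infty}|\Phi(x)|=0$, and
\begin{equation}\label{eq:wiener}
\inf_{x\in\R}\ \max_{|u|\le L}|\Phi(x+u)|=0\qquad\text{for every }L>0.
\end{equation}
Indeed, if the infimum were $\eta>0$, uniform continuity would give $|\Phi|\ge\eta/2$ on a set of positive lower density.

\begin{lem}[The origin is an isolated zero]\label{lem:isolated}
There is $t_0>0$ such that $a>0$ and $b\ne0$ on $(0,t_0]$.
\end{lem}

\begin{proof}
The claim about $a$ follows from $a(0)=m$. Suppose $b(t_n)=0$ for a sequence $t_n\downarrow0$. Since $h$ is asymmetric, $b(x_1)\ne0$ for some $x_1>0$. Let $x_0$ be the largest zero of $b$ in $[0,x_1]$. Then $b(x_0+t_n)\ne0$ for large $n$. For real $y,z$ and complex $z'$,
\[
P(y,z,z')=\bigl\{y+z+yz\,(p+q(y+z)+ryz)\bigr\}\Imm z'.
\]
By \eqref{eq:FE}, the expression in braces vanishes for $z=a(x_0)$ and $y=a(t_n)$ when $n$ is large. These are infinitely many values of $y$, because $a(t_n)<m$ and $a(t_n)\to m$. But the expression is a nonzero polynomial in $y$: its constant term is $z$, and it equals $y$ if $z=0$.
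\end{proof}

For $k^2\in\R$, so that $k$ is real or purely imaginary, put
\[
C(t)=\cos kt,\qquad S(t)=\frac{\sin kt}{k},\qquad G(t)=\int_0^tS(u)^2\,du ,
\]
with $S(t)=t$ if $k=0$. These functions are real on $\R$.

\begin{lem}[Form of the phase]\label{lem:phase}
There are real numbers $k^2$ and $\mu\ne0$, and a real, even, continuous function $s$ with $s(0)=m$, such that
\[
\Phi(t)=s(t)E(t)\quad\text{for all }t\in\R,\qquad E:=C+\ii\mu S .
\]
\end{lem}

\begin{proof}
\emph{Step 1: linearization.} For $z\in\mathbb C$ set
\[
A(z)=\Ree z+\tfrac12|z|^2\bigl(p+2q\Ree z+r|z|^2\bigr).
\]
Substitution in \eqref{eq:P} gives $P(z_0,z,\overline z)=2A(z)\Imm z_0$. Consider
\[
P(z_0,z,\overline{z'})-\{A(z)+A(z')\}\Imm z_0+\Imm(z'-z)\Ree z_0 .
\]
This polynomial in the real and imaginary parts vanishes when $z=z'$, and it has no terms of degree less than two in $(z,z')$. By the mean value theorem it is $O((|z|+|z'|)|z'-z|)$, uniformly for $z_0,z,z'$ in the unit disc. The same bound holds for $A(z')-A(z)-\Ree(z'-z)$.

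Fix a positive integer multiple $L$ of $t_0$, and put
\[
M(x)=\max_{|u|\le L}|\Phi(x+u)|,\qquad A_x(u)=A(\Phi(x+u)),\qquad \varepsilon(x)=\max_{|u|\le L}|A_x(u)|.
\]
For $u,u'\in[-L,L]$ write $\Delta=\Phi(x+u')-\Phi(x+u)$. The two bounds and \eqref{eq:FE} give a constant $c_1$ with
\begin{gather}
\bigl|b(u'-u)\{A_x(u)+A_x(u')\}-a(u'-u)\Imm\Delta\bigr|\le c_1M(x)|\Delta|,\label{eq:lin}\\
|\Ree\Delta|\le2\varepsilon(x)+c_1M(x)|\Delta|.\notag
\end{gather}
For $|u'-u|\le t_0$ the factor $a(u'-u)$ is bounded below, so $|\Delta|$ is at most a constant times $\varepsilon(x)+M(x)|\Delta|$. When $M(x)$ is small, the last term can be absorbed. Adding steps of length at most $t_0$, we find $\eta_0\in(0,m)$ and $c_2$ such that
\begin{equation}\label{eq:osc}
|\Delta|\le c_2\,\varepsilon(x)\qquad\text{for all }u,u'\in[-L,L],\text{ whenever }M(x)\le\eta_0 .
\end{equation}

\emph{Step 2: choice of windows.} There are $x_n$ with $M(x_n)\to0$ and $\varepsilon(x_n)>0$. Otherwise $\varepsilon$ would vanish on $O=\{M<\eta\}$ for some $\eta\in(0,\eta_0]$. This set is open, and it is nonempty by \eqref{eq:wiener}. By \eqref{eq:osc}, $\Phi$ would be constant on $[x-L,x+L]$ for each $x\in O$, so $M$ would be constant on each component of $O$. By continuity such a component would be closed, and hence equal to $\R$. This contradicts $M(0)=m$.

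\emph{Step 3: a nonzero limit.} On $[-L,L]$ define
\[
\alpha_n(u)=\frac{A_{x_n}(u)}{\varepsilon(x_n)},\qquad \zeta_n(u)=\frac{b(x_n+u)-b(x_n)}{\varepsilon(x_n)} .
\]
These functions are continuous and uniformly bounded, and $\max|\alpha_n|=1$. By \eqref{eq:lin} and \eqref{eq:osc}, they satisfy
\begin{equation}\label{eq:limit}
b(u'-u)\{\alpha(u)+\alpha(u')\}=a(u'-u)\{\zeta(u')-\zeta(u)\},\qquad u,u'\in[-L,L],
\end{equation}
up to an error tending to zero uniformly. Pass to a subsequence along which both converge at all multiples of $t_0$ in $[-L,L]$. Put $\tau=b/a$ on $[-t_0,t_0]$. For consecutive multiples $y<y'$ we have, uniformly in $u\in[y,y']$,
\begin{align*}
\zeta_n(u)-\zeta_n(y)&=\tau(u-y)\{\alpha_n(y)+\alpha_n(u)\}+o(1),\\
\zeta_n(y')-\zeta_n(u)&=\tau(y'-u)\{\alpha_n(u)+\alpha_n(y')\}+o(1).
\end{align*}
In the sum of these relations the coefficient of $\alpha_n(u)$ is $\tau(u-y)+\tau(y'-u)$. It is continuous, and it has no zero on $[y,y']$ because $\tau$ has a constant nonzero sign on $(0,t_0]$. Hence $\alpha_n$ converges uniformly, and so does $\zeta_n$ by the first relation. The limits $\alpha,\zeta$ are continuous, solve \eqref{eq:limit}, and have $\max|\alpha|=1$.

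\emph{Step 4: solving the limit equation.} Equation \eqref{eq:limit} is linear in $(\alpha,\zeta)$ and invariant under translation. After convolution with a sufficiently narrow mollifier, we may take $\alpha,\zeta$ smooth on an interval $I=(-L',L')$ with $L'>L/2$, and $\alpha\not\equiv0$. For $x\in I$ and small $t$,
\[
\zeta(x+t/2)-\zeta(x-t/2)=\tau(t)\{\alpha(x+t/2)+\alpha(x-t/2)\}.
\]
Choosing $x$ with $\alpha(x)\ne0$ shows that the odd function $\tau$ is smooth near $0$, say $\tau(t)=\mu t+\tau_3t^3+O(t^5)$. The coefficients of $t$ and $t^3$ give, throughout $I$,
\[
\zeta'=2\mu\alpha,\qquad \zeta'''/24=\mu\alpha''/4+2\tau_3\alpha .
\]
If $\mu=0$, then $\zeta$ is constant and $\tau=0$ near $0$, contrary to Lemma~\ref{lem:isolated}. So $\mu\ne0$ and $\alpha''=-4k^2\alpha$, where $k^2=3\tau_3/\mu$. Neither $\mu$ nor $k^2$ depends on $L$. The differential equations imply
\[
\alpha(x+t/2)+\alpha(x-t/2)=2\alpha(x)C(t),\qquad \zeta(x+t/2)-\zeta(x-t/2)=2\mu\alpha(x)S(t)
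\]
whenever $x\pm t/2\in I$. The zeros of $\alpha$ are isolated, so we may take $x$ arbitrarily close to $0$ with $\alpha(x)\ne0$. Then \eqref{eq:limit} gives $bC=\mu aS$ on $[-L,L]$. As $L$ is arbitrary, $\Phi\overline E$ is real on $\R$. Finally, $E$ has no real zero because $C^2+k^2S^2=1$, and $s=\Phi/E$ has the stated properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In cases (a) and (b), $B$ is real by Theorem~\ref{thm:formula}. From now on $m_2>0$.

\paragraph{Reduction to the amplitude.}
Suppose that $\Phi=sE$ with $s$ real and even, where $E=C+\ii\mu S$ and $\mu\neq0$. Put
\[
\delta=\mu^2-k^2,\qquad \rho=s|E|^2=s(1+\delta S^2),
\]
so that $s\rho=|\Phi|^2$ and $|\rho|=|\Phi||E|$. Let $t_1+t_2+t_3=0$, and let a subscript $j$ denote evaluation at $t_j$. The addition formulae give
\[
\Imm E_1E_2=-\mu S_3,\qquad \Imm E_1E_2E_3=-\mu\delta S_1S_2S_3,\qquad \cyc G_1=S_1S_2S_3 .
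\]
Consequently
\begin{equation}\label{eq:reduced}
-\frac1\mu P(\Phi_1,\Phi_2,\Phi_3)=\cyc s_1s_2S_3+s_1s_2s_3\cyc\bigl\{p\delta G_1+q\rho_1S_1-r\rho_1\rho_2S_3\bigr\}.
\end{equation}
On $\{s\ne0\}$ define the odd function
\[
F=\frac Ss+q\rho S+p\delta G .
\]
When $s_1s_2s_3\ne0$, the equation $P(\Phi_1,\Phi_2,\Phi_3)=0$ is equivalent to
\begin{equation}\label{eq:F}
\cyc F_1=r\cyc\rho_1\rho_2S_3 .
\end{equation}

Put $\ell=1/m+qm$ and $H(t)=\ell t-p\delta G(t)$. We shall meet the equation
\begin{equation}\label{eq:quad}
H\Phi=SE\,(1+q|\Phi|^2).
\end{equation}
For $r=0$ and $k>0$ it is the same as \eqref{eq:exotic}, with $v=2k$ and $\mu=k(1-2w)$. To see this, divide by $t$ and use $p=-2(1+q)$ together with
\[
\delta=-4k^2w(1-w),\qquad \frac{G(t)}t=\frac{1-\Ree\psi_v(t)}{2k^2},\qquad \frac{S(t)E(t)}t=w\psi_v(t)+(1-w)\overline{\psi_v(t)} .
\]

\paragraph{Sufficiency of (c) and (d).}
By continuity of $P$, it is enough to verify \eqref{eq:F} away from the zeros of $S$. In case (c) we have $\Phi=sE$ with $|\mu|=k=v/2$, $\delta=0$ and $s=\rho=mS/t$. Then $F(t)=t/m$ and
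\[
\cyc\rho_1\rho_2S_3=m^2S_1S_2S_3\,\frac{t_1+t_2+t_3}{t_1t_2t_3}=0 .
\]
In case (d), the right side of \eqref{eq:quad} is nonzero wherever $S\ne0$. There $s=\Phi/E$ is real and nonzero, and $F=H+p\delta G=\ell t$. As $r=0$, \eqref{eq:F} holds. Also $\Imm\Phi=\mu sS\not\equiv0$, so $h$ is asymmetric.

\paragraph{Necessity: the zeros of $s$.}
Now let $h$ be asymmetric and $\Imm B\equiv0$. Lemma~\ref{lem:phase} applies. Reflecting $h$ if necessary, we assume $\mu>0$; this preserves (c) and replaces $w$ by $1-w$ in (d).

Every zero of $s$ is a zero of $S$. Indeed, suppose $s(y)=0$ and $S(y)\ne0$. The vanishing of \eqref{eq:reduced} at $(y/2,y/2,-y)$ gives $s(y/2)=0$, while $S(y/2)\ne0$ because $S(y)=2S(y/2)C(y/2)$. Iterating gives $s(y/2^j)=0$ for all $j$, contrary to $s(0)=m$. Thus $s>0$ on $\R$ if $k^2\le0$, and $s>0$ on $(-\pi/k,\pi/k)$ if $k>0$.

We use \eqref{eq:F} in the form
\begin{equation}\label{eq:step}
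F(t)+F(x)-F(x+t)=r\bigl\{\rho(x)\rho(x+t)S(t)+\rho(t)\rho(x+t)S(x)-\rho(t)\rho(x)S(x+t)\bigr\}.
\end{equation}

\paragraph{The case $k^2<0$ is impossible.}
As $x\to\infty$, both $S(x)$ and $|E(x)|$ are of exact order $e^{|k|x}$, and $\rho(x)=O(e^{|k|x})$. Summing \eqref{eq:step} with $t=1$ gives $F(x)=O(e^{2|k|x})$. The same bound holds for $G$ and $\rho S$, and therefore for $S/s=S|E|/|\Phi|$. So $\liminf_{x\to\infty}|\Phi(x)|>0$, contrary to Wiener's theorem.

\paragraph{The case $k=0$ is impossible.}
Here $a=s>0$ and $b(t)=\mu t\,a(t)$. Let $g_{\mathrm e}$ and $g_{\mathrm o}$ be the even and odd parts of the measure $mh$. Their transforms are $a$ and $\ii b$, so $g_{\mathrm o}=\mu g_{\mathrm e}'$ as distributions. Positivity of $h$ gives $|g_{\mathrm o}|\le g_{\mathrm e}$. Hence $g_{\mathrm e}$ is an integrable function of total variation at most $m/\mu$, and so it is bounded by $m/(2\mu)$. Using $|g_{\mathrm e}'|\le g_{\mathrm e}/\mu$ again, $g_{\mathrm e}$ is Lipschitz with constant $m/(2\mu^2)$.

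In particular $h$ has a density, so $\Phi(x)\to0$ and $\rho(x)=o(x)$ as $x\to\infty$. Summing \eqref{eq:step} with $t=1$ gives $F(x)=o(x^3)$. Since
\[
F(x)=\frac{x}{a(x)}+qx\rho(x)+\frac{p\mu^2x^3}3,
\]
we obtain $1/\{\mu^2x^2a(x)\}\to-p/3$. This limit is at most $1$ by \eqref{eq:pqr}, so $\liminf_{x\to\infty}x^2a(x)\ge\mu^{-2}$.

The function $g_{\mathrm e}$ is bounded, continuous and integrable, and its transform $a$ is positive. Thus $a$ is integrable and Fourier inversion applies. By Fatou's lemma,
\[
\liminf_{u\downarrow0}\frac{g_{\mathrm e}(0)-g_{\mathrm e}(u)}u
=\liminf_{u\downarrow0}\frac1\pi\int_0^\infty\frac{1-\cos y}{y^2}\Bigl(\frac yu\Bigr)^2a\Bigl(\frac yu\Bigr)dy\ge\frac1{2\mu^2}.
\]
This contradicts the Lipschitz bound, because $m<1$.

\paragraph{For $k>0$, the function $F$ is linear.}
Now $S$ and $E$ are bounded. Fix $t,t'$ such that $s$ is nonzero at $t$, $t'$ and $t+t'$. By \eqref{eq:wiener}, and since the zeros of $s$ are discrete, there are $x_n$ such that the values of $s$ at $x_n$, $x_n+t$ and $x_n+t+t'$ are nonzero and tend to zero. By \eqref{eq:step},
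\begin{gather*}
F(x_n+t)-F(x_n)\to F(t),\qquad F(x_n+t+t')-F(x_n+t)\to F(t'),\\
F(x_n+t+t')-F(x_n)\to F(t+t').
\end{gather*}
Hence $F(t+t')=F(t)+F(t')$. If $S(t)\ne0$, it follows that $F(t)=2^jF(t/2^j)$ for all $j$. Since $F(u)/u\to\ell$ as $u\to0$, we get $F(t)=\ell t$. By continuity, \eqref{eq:quad} holds on all of $\R$.

\paragraph{The case $k>0$, $r\ne0$.}
The left side of \eqref{eq:F} is now zero, so $\cyc S_1/\rho_1=0$ near the origin. The odd continuous function $S/\rho$ is thus locally additive, and $\rho=mS/t$ near $0$. The identity $F(t)=\ell t$ becomes
\[
\frac{1+\delta S(t)^2}m+qm\frac{S(t)^2}{t^2}+p\delta\frac{G(t)}t=\ell .
\]
Both sides are entire, so this holds for all $t$. As $t\to\infty$, the second and third terms converge and $S(t)^2$ does not. Hence $\delta=0$, and then $q=0$. So $\widehat h(t)=e^{\ii\mu t}\sin(\mu t)/(\mu t)$, which is case (c).

\paragraph{The case $k>0$, $r=0$.}
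If $q>0$, then \eqref{eq:quad} is case (d). If $q=\delta=0$, it is case (c). It remains to exclude $q\le0$ with $(q,\delta)\ne(0,0)$.

We use the following theorem \cite[Theorem~7.1.1]{Lukacs}. If $\widehat h$ agrees near $0$ with a holomorphic function, then $\mathcal L(z)=m\int e^{zx}h(dx)$ is finite for real $z$ near $0$, and every finite endpoint of its interval of finiteness is a singular point of $\mathcal L$. Consequently, a real-analytic function on an open interval containing $0$ that agrees with $\mathcal L$ near $0$ equals $\mathcal L$ on the whole interval.

Near $t=0$, \eqref{eq:quad} says that $s$ is a positive root of
\[
q\,\frac St(1+\delta S^2)\,s^2-\frac Ht\,s+\frac St=0 .
\]
As $q\le0$, there is only one positive root, and the discriminant at $t=0$ is $(1/m-qm)^2>0$. So $\Phi$ extends holomorphically near $0$. Put
\[
\sigma(z)=\frac{\sinh kz}k,\qquad H_*(z)=\ell-\frac{2(1+q)\delta}z\int_0^z\sigma(u)^2\,du .
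\]
Setting $t=\ii z$ gives, for small real $z$,
\begin{equation}\label{eq:mgf}
\mathcal L(z)=\frac{2(\sigma/z)(\cosh kz-\mu\sigma)}{H_*+\sqrt{H_*^2-4q(\sigma/z)^2(1-\delta\sigma^2)}} .
\end{equation}
Note that $\cosh^2kz-\mu^2\sigma^2=1-\delta\sigma^2$.

Suppose first that $\delta\le0$. If $q<0$, the radicand exceeds $H_*^2$. If $q=0$, then $H_*>0$. In both cases the right side of \eqref{eq:mgf} is real-analytic on $\R$, so \eqref{eq:mgf} holds on $\R$. It gives
\[
\mathcal L(z)\mathcal L(-z)=\frac4{\bigl(y+\sqrt{y^2-4q}\bigr)^2},\qquad
y=\frac{zH_*}{\sigma\sqrt{1-\delta\sigma^2}}\longrightarrow\frac{(1+q)\sqrt{|\delta|}}k\quad(z\to\infty).
\]
Since $(q,\delta)\ne(0,0)$, the product has a finite limit. But it equals $m^2\E e^{z(X-X')}$ for independent $X,X'$ of law $h$, and this tends to infinity because $\PP(X>X')>0$.

Suppose next that $\delta>0$, and define $z_0>0$ by $\delta\sigma(z_0)^2=1$. Convexity of $\sigma^2$ gives
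\[
0\le\frac{2\delta}z\int_0^z\sigma(u)^2\,du\le\delta\sigma(z)^2\le1\qquad(0<z\le z_0).
\]
We claim that $H_*>0$ on $[0,z_0]$. If $1+q\ge0$, then
\[
H_*\ge\ell-(1+q)=(1-m)(1-qm)/m>0 .
\]
If $1+q<0$, then $H_*\ge\ell$, and it suffices to show $\ell>0$. Otherwise $H(t)=\ell t+2(1+q)\delta G(t)<0$ for all $t>0$. Then \eqref{eq:quad} gives $|\Phi|^2>1/|q|$ on $(0,\pi/k)$, where $s$ and $S$ are positive, and also $\Phi(\pi/k)=0$. This contradicts continuity, and the claim follows.

The right side of \eqref{eq:mgf} is therefore real-analytic on a neighbourhood of $[0,z_0]$, so it equals $\mathcal L$ there. It vanishes at $z_0$, whereas $\mathcal L>0$. This contradiction completes the proof of necessity.

\paragraph{Case (d) is two-sided.}
Let $g=mh$, let $\check g$ be its reflection, and put
\[
V=\frac wv\1_{(0,v)}+\frac{1-w}v\1_{(-v,0)},\qquad U=\frac1{2v}\1_{(-v,v)},\qquad c=4(1+q)w(1-w).
\]
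Equation \eqref{eq:exotic} reads
\[
(\ell-c)\,g+c\,U*g=V+q\,V*g*\check g .
\]
The convolution of a step function with a finite diffuse measure is continuous. If $g$ were carried by $[0,\infty)$, then $V$ would agree a.e. on $(-\infty,0)$ with a continuous function. This forces $w=1$ and $c=0$, and then $V*g*\check g=0$ on $(-\infty,0)$. That is false, since $V$ is now the uniform density on $(0,v)$ and the symmetric diffuse measure $g*\check g$ charges $(-\infty,0)$. The other half-line is treated by reflection. \qed

\subsection{Proof of Theorem~\ref{thm:rev}}

Let $\Lambda=\nu\int_\R\PP(x+\cC\in\cdot\,)\,dx$, a measure on nonempty finite configurations. It is the KLM (L\'evy) measure of the infinitely divisible process $N$, and the law of such a process and its KLM measure determine each other \cite[Section~10.2]{DVJ}. So $N$ is reversible exactly when $\Lambda$ is reflection invariant.

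\paragraph{Sufficiency.}
In case (a), $\cC$ and $-\cC$ have the same law. In case (b), $\cC$ is the path of a random walk of independent length, ending at a point $X$. Reading the steps backwards shows that $\cC-X$ has the law of $-\cC$. Translating each cluster leaves $\Lambda$ unchanged, by Fubini's theorem, so $\Lambda$ is reflection invariant.

In case (c$'$) we may assume that $h$ is uniform on $(0,1)$. With $\pi_0=\PP(K=0)$, the offspring generating function is $f(\theta)=\pi_0-\kappa+\kappa e^{c\theta}$. Let $z:\R\to[0,1]$ be Borel with compact support, and put $u(x)=\E\prod_{y\in\cC}z(x+y)$. Then $0\le u\le z$, and conditioning on the first generation gives
\[
u(x)=z(x)\,f\Bigl(\int_x^{x+1}u\Bigr).
\]
An exponential substitution, like the one used for Riccati equations, makes this linear. Put
\[
V(x)=\exp\Bigl(-c\int_x^\infty u\Bigr),\qquad Y(x)=(\pi_0-\kappa)V(x)+\kappa V(x+1).
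\]
Then $V'=cuV=czY$ a.e., so $V(x)=1-c\int_x^\infty zY$. Hence
\[
Y(x)=\pi_0-c\int_\R Q(y-x)z(y)Y(y)\,dy,\qquad Q=(\pi_0-\kappa)\1_{(0,\infty)}+\kappa\1_{(1,\infty)} .
\]
If $c\|Q\|_\infty\|z\|_1<1$, the bounded function $Y$ is given by the Neumann series. Letting $x\to-\infty$ in $V(x)$, we obtain
\[
\exp\Bigl(-c\int_\R u\Bigr)=1+\pi_0\sum_{n\ge1}(-c)^n\int_{\R^n}\prod_{i=1}^nz(y_i)\prod_{i=1}^{n-1}Q(y_{i+1}-y_i)\,dy .
\]
The substitution $y_i\mapsto-y_{n+1-i}$ shows that the right side is unchanged when $z$ is reflected. The same is therefore true of
\[
\nu\int_\R u=\sum_{n\ge1}\int_{\R^n}z^{\otimes n}\,d\Lambda_n ,
\]
where $\Lambda_n$ is the symmetric measure obtained from the $n$-point part of $\Lambda$ by listing the points in random order. Each $\Lambda_n$ is finite on bounded sets. Replacing $z$ by $\epsilon z$, comparing powers of $\epsilon$ and polarizing shows that every $\Lambda_n$ is reflection invariant.

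\paragraph{Necessity.}
Let $N$ be reversible, with $h$ asymmetric and $\PP(K\ge2)>0$, and let $f(\theta)=\E\theta^K$. For $0<\theta<1$ define $K_\theta$ by $\PP(K_\theta=j)=\theta^j\PP(K=j)/f(\theta)$. All its moments are finite, and its mean $m(\theta)=\theta f'(\theta)/f(\theta)$ increases continuously from $0$ to $m$.

Replacing $K$ by $K_\theta$ multiplies the probability of each tree with $n$ vertices by $\theta^{n-1}f(\theta)^{-n}$. So it multiplies $\Lambda$ by a function of the number of points, and the new process is again reversible. Its bispectrum is real, so case (c) or (d) of Theorem~\ref{thm:main} holds for $(K_\theta,h)$, for every $\theta$. The moment ratios of $K_\theta$ are
\[
\beta_2(\theta)=\frac{ff''}{(f')^2},\qquad \beta_3(\theta)=\frac{f^2f'''}{(f')^3}.
\]

If $h$ is one-sided uniform, case (d) is excluded. Then $q(\theta)=0$, that is $f'f'''=(f'')^2$, on $(0,1)$. So $\log f'$ is affine, with positive slope because $f''>0$. This says that $K$ is zero-modified Poisson.

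Otherwise case (d) holds for all $\theta$. Since
\[
\beta_2'=\frac{f'}f\,(\beta_2+\beta_3-2\beta_2^2)=\frac{f'}f\,\beta_2\,r=0,
\]
the numbers $q>0$ and $p=-2(1+q)\ne0$ do not depend on $\theta$. Evaluate the $e_j$ at $(\widehat h(\omega_1),\widehat h(\omega_2),\widehat h(\omega_3))$. By \eqref{eq:ImB},
\[
\Imm e_2+p\,m(\theta)\Imm e_3+q\,m(\theta)^2\Imm(e_3\overline{e_1})=0\qquad(0<\theta<1).
\]
Hence $\Imm e_2=\Imm e_3=0$ identically, and $h$ gives a real bispectrum with Poisson offspring too. Theorem~\ref{thm:main} with $q=r=0$ then makes $h$ one-sided uniform, a contradiction. \qed

\subsection{Proof of Remark~\ref{rem:atoms}}

Let $\Phi(\omega)=g_0+g_1e^{-\ii\omega}$ and $\Sigma=\sum_je^{-\ii\omega_j}$. Since $\omega_1+\omega_2+\omega_3=0$,
\[
\Imm(e_2-2e_3)=\bigl\{2g_0g_1(1-g_0)-g_1^2(1-2g_0)\bigr\}\Imm\Sigma .
\]
This vanishes for $g_0=1/6$ and $g_1=5/12$. The cluster equals the multiset $\{0,0,1\}$ with probability $2g_0g_1e^{-3m}$, and $\{0,1,1\}$ with probability $(g_0g_1+g_1^2/2)e^{-3m}$. These shapes are mirror images up to translation, and the root is always a leftmost point. The two probabilities differ because $g_1\ne2g_0$, so $\Lambda$ is not reflection invariant. \qed

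\subsection{Proof of Proposition~\ref{prop:test}}

Expand the third moment measure in cumulants. The terms built from cumulants of order one and two are invariant under the simultaneous reflection $x_j\mapsto T-x_j$, while the summand of $\mathcal O_{T,\omega}$ changes sign. They contribute nothing, and
\[
\E\mathcal O_{T,\omega}=\int g_\omega(\tau)\Bigl(1-\frac{\operatorname{diam}\{0,\tau_1,\tau_2\}}T\Bigr)_+\gamma_3^{\mathrm{red}}(d\tau).
\]
If $\Imm B\equiv0$, then $\gamma_3^{\mathrm{red}}$ is symmetric and this mean is zero. In general it converges boundedly to $\Psi(\omega)=\int g_\omega\,d\gamma_3^{\mathrm{red}}$. If $\Imm B\not\equiv0$, the measure $e^{-|\tau|^2}\gamma_3^{\mathrm{red}}(d\tau)$ is asymmetric, so the continuous function $\Psi$ is not identically zero.

Next, $T^2\operatorname{Var}\mathcal O_{T,\omega}$ is a sum over those partitions of six indices in which some block meets both triples. Each term integrates two copies of $g_\omega$ against one cumulant measure per block. Divide $\R$ into unit cells. Bound each copy of $g_\omega$ by the supremum of $e^{-|\tau|^2}$ over the relevant cells, and replace each cumulant measure by its mass on them. Every factor is now a translation-invariant function of its cell indices, and it is summable when any one of them is fixed; for the cumulants this follows from \eqref{eq:cumulant} and $\E|\cC|^6<\infty$.

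Order the factors so that each shares an index with an earlier one, and sum in reverse order. With the first index fixed the sum is finite, and the first index takes at most $T+1$ values. Thus $\operatorname{Var}\mathcal O_{T,\omega}=O(T^{-1})$ uniformly in $\omega$.

If $\Imm B\equiv0$, then $\E\mathcal D_T=O(T^{-1})$, and Markov's inequality gives the first claim. Otherwise $\mathcal D_T$ converges in probability to $\int\Psi(\omega)^2e^{-|\omega|^2}d\omega>0$, which gives the second. \qed

\begin{thebibliography}{99}

\bibitem{BMR} P. Br\'emaud, L. Massouli\'e and A. Ridolfi (2005). Power spectra of random spike fields and related processes. \emph{Adv. Appl. Prob.} \textbf{37}, 1116--1146.

\bibitem{CCM} M. Cordi, D. Challet and I. Muni Toke (2018). Testing the causality of Hawkes processes with time reversal. \emph{J. Stat. Mech.}, 033408.

\bibitem{DVJ} D. J. Daley and D. Vere-Jones (2008). \emph{An Introduction to the Theory of Point Processes}, Vol.~II, 2nd edn. Springer, New York.

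\bibitem{HO} A. G. Hawkes and D. Oakes (1974). A cluster process representation of a self-exciting process. \emph{J. Appl. Prob.} \textbf{11}, 493--503.

\bibitem{HR} M. J. Hinich and P. Rothman (1998). Frequency-domain test of time reversibility. \emph{Macroeconomic Dynamics} \textbf{2}, 72--88.

\bibitem{IT} E. Igl\'oi and Gy. Terdik (2013). When the bispectrum is real-valued. arXiv:1307.4625.

\bibitem{JHR} S. Jovanovi\'c, J. Hertz and S. Rotter (2015). Cumulants of Hawkes point processes. \emph{Phys. Rev. E} \textbf{91}, 042802.

\bibitem{Katznelson} Y. Katznelson (2004). \emph{An Introduction to Harmonic Analysis}, 3rd edn. Cambridge University Press.

\bibitem{Kelly} F. P. Kelly (1979). \emph{Reversibility and Stochastic Networks}. Wiley, Chichester.

\bibitem{Kennedy} D. P. Kennedy (1975). The Galton--Watson process conditioned on the total progeny. \emph{J. Appl. Prob.} \textbf{12}, 800--806.

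\bibitem{KTBW} C. Kresin, Y. Tang, B. Baeumer and T. Wang (2026). Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004.

\bibitem{Lukacs} E. Lukacs (1970). \emph{Characteristic Functions}, 2nd edn. Griffin, London.

\bibitem{Ogata} Y. Ogata (1988). Statistical models for earthquake occurrences and residual analysis for point processes. \emph{J. Amer. Statist. Assoc.} \textbf{83}, 9--27.

\bibitem{Petrillo} G. Petrillo (2026). When is a Hawkes process a Cox process? arXiv:2612.26908.

\bibitem{Privault} N. Privault (2021). Recursive computation of the Hawkes cumulants. \emph{Statist. Prob. Lett.} \textbf{177}, 109161.

\bibitem{SS} C. A. Stewart and M. Sahani (2026). Sampling on discrete spaces with temporal point processes. arXiv:2603.09089.

\bibitem{Weiss} G. Weiss (1975). Time-reversibility of linear stochastic processes. \emph{J. Appl. Prob.} \textbf{12}, 831--836.

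\end{thebibliography}
\end{document}
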